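# The sharp wavelength limit for nonlocal gradient descent under oscillating noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a smooth, strongly convex function on $\mathbb R^d$ with condition number $\kappa$ can be minimized under deterministic noise of wavelength $h$. Tran, Du and Zhang proved that descent with the directional Gaussian smoothing (DGS) gradient converges linearly to a neighborhood of radius $O(\kappa\sqrt d\,h)$, up to a logarithm of the noise size. We show that randomly shifted differences reach root mean square distance at most $h\sqrt{\kappa d/48}$ under periodic noise of any size. This order is optimal for all algorithms. For large $\kappa$ and $d$, the constant $1/48$ is asymptotically optimal among algorithms with subexponentially many evaluations. Deterministic algorithms with such a budget, including DGS, cannot improve on the order $\kappa\sqrt d\,h$. For high-frequency bandlimited noise, the optimal radius has order $\sqrt\kappa\,h$ in every dimension $d\ge2$.

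## 1. Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^d}\phi(x),$$
where $\phi$ is $\tau$-strongly convex, has an $L$-Lipschitz gradient, and is observed only through $F=\phi+\epsilon$. The noise $\epsilon$ is deterministic and oscillates along $d$ orthogonal directions with wavelength at most $h$. We write $x^*$ for the minimizer of $\phi$ and $\kappa=L/\tau$.

Tran, Du and Zhang [17] analyzed descent with the DGS gradient of [21] in this setting. Their main theorem [17, Theorem 4.4] treats noise of period $h$ whose directional derivatives are bounded by $\gamma$. For $\gamma\gg Lh$ it gives
$$\|x_t-x^*\|^2\le\Big(1-\frac1{32\kappa}\Big)^t\|x_0-x^*\|^2+O\Big(\kappa^2dh^2\log\frac{\gamma}{Lh}\Big)+\text{a quadrature term}.\tag{1.1}$$
Their Theorem 4.5 gives a bound of the same form for bandlimited noise. They call the linear dependence of the radius on $h$ the *wavelength limit*, and argue informally that it cannot be overcome.

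We determine this limit. For periodic noise, a randomized scheme with $2d$ evaluations per step satisfies
$$\mathbb E\|x_t-x^*\|^2\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2t}\|x_0-x^*\|^2+\delta_*,\qquad \delta_*:=\frac{(\kappa-1)^2}{48\kappa}\,dh^2 .\tag{1.2}$$
Compared with (1.1), this removes a factor $\kappa$, the logarithm, the quadrature term, and all assumptions on the size and regularity of the noise. We also prove that $\delta_*$ is asymptotically optimal, including its constant.

For $\kappa\ge2$ and $d\ge2$, our upper and lower bounds identify the best attainable radius for every $\gamma$, up to absolute constants. Here $N$ is the number of evaluations. It is assumed large enough for the geometric transient to decay, with $N+2\le e^{d/(16\kappa)}$.

| Algorithms | Optimal radius under periodic noise |
|---|---|
| deterministic, $N$ evaluations | $\sqrt d\,\min\{\kappa h,\ \gamma/\tau\}$ |
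| randomized, $N$ evaluations | $\sqrt d\,\min\{\sqrt\kappa\,h,\ \gamma/\tau\}$ |
| unrestricted access to $F$ | $\sqrt d\,\min\{\sqrt\kappa\,h,\ \sqrt{\gamma h/\tau},\ \gamma/\tau\}$ |

By the first row, no sharper analysis of the scheme in [17] could give (1.2), so the algorithm has to change.

Knowing the exact period is not essential. With only an upper bound on the wavelengths and a large enough batch, we lose a factor close to two in the radius. For the bandlimited model of [17] with bounded slopes, we obtain the optimal radius $O(\sqrt\kappa\,h)$, with no dependence on $d$.

**Literature review.** Later analyses of smoothing methods include [14, 15] for Gaussian smoothing gradient descent and [20] for sampling-based methods. Perturbed gradient descent on a well-behaved function plus a nonconvex term is studied in [18], and large-step descent on multiscale objectives in [7]. To our knowledge, (1.1) has remained the best bound stated for the wave-like models, and no lower bound was known for them.

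Lower bounds for bounded or Lipschitz errors appear in [9, 12, 13]. In particular, $\sqrt d\,\gamma/\tau$ corresponds to the known floor for Lipschitz errors [9]. Like those works and [10], we use an adversary that conceals the minimizer. The additional difficulty here is that the concealing noise must be periodic.

Several of our tools are classical. With fixed widths, our gradient estimator is Gupal's estimator for Steklov averages [5, 6]; see [3] for randomized smoothing in general. Our random widths come from the minimum-variance bandlimited densities of [2, 4]. The lower bounds use Wells' extension theorem [19], in the spirit of smooth convex interpolation [16], and the sup-convolution of Lasry and Lions [8].

**Paper organization.** Section 2 defines the algorithm. Section 3 introduces the noise models and shows how to cancel each of them. Section 4 proves the convergence results, and Section 5 the matching lower bounds. Section 6 lists the remaining questions.

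## 2. The dithered algorithm

We choose coordinates in which the $d$ orthogonal directions are the axes $e_1,\dots,e_d$.

**Assumption 2.1** (Smoothness and strong convexity of $\phi$). *The function $\phi$ is $\tau$-strongly convex and $\nabla\phi$ is $L$-Lipschitz, where $0<\tau<L$.*

Throughout, we write
$$\Lambda=L-\tau,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad \lambda=\frac2{L+\tau},\qquad Q(x)=\frac{L+\tau}4\|x\|^2 .$$
Call $G$ *1-smooth* if it has a 1-Lipschitz gradient, or equivalently if both functions $\frac12\|x\|^2\pm G$ are convex. Assumption 2.1 says that $\phi-\frac\tau2\|x\|^2$ and $\frac L2\|x\|^2-\phi$ are convex. It is therefore equivalent to
$$\phi=Q-\tfrac\Lambda2G\quad\text{with $G$ 1-smooth}.\tag{2.1}$$
In particular, the map $T(x)=x-\lambda\nabla\phi(x)=q\nabla G(x)$ is $q$-Lipschitz and fixes $x^*$.

### 2.1. The dithered gradient

Draw positive widths $W_1,\dots,W_d$ and uniform variables $U_1,\dots,U_d$ on $[-\frac12,\frac12]$, all independent. Put
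$$u=(W_iU_i)_{i\le d},\qquad u^{(i)}=u-u_ie_i,\qquad \sigma^2=\mathbb E\|u\|^2=\frac1{12}\sum_i\mathbb EW_i^2 .$$
We always have $\sigma<\infty$ below. The *dithered gradient* $\mathscr D[f](x)$ has components
$$\mathscr D_i[f](x)=\frac{f(x+u^{(i)}+\frac12W_ie_i)-f(x+u^{(i)}-\frac12W_ie_i)}{W_i}.\tag{2.2}$$
The DGS gradient averages central differences along lines through $x$. In (2.2), the lines pass instead through a common random point $x+u$.

### 2.2. The descent scheme

At each step we take $M$ fresh independent copies of $\mathscr D$ and set
$$x_{t+1}=x_t-\frac\lambda M\sum_{m=1}^M\mathscr D^{(m)}[F](x_t).\tag{2.3}$$
One step costs $2Md$ evaluations of $F$.

## 3. The noise models and the dithered gradient of the noise

A *cross section* of $\epsilon$ is a function $\eta(y)=\epsilon(x+ye_i)$. We use the Fourier transform $\hat\eta(\omega)=\int\eta(y)e^{-2\pi \mathrm i\omega y}dy$, extended to tempered distributions. We consider three models.

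- **(P) Periodic noise:** every cross section has period $h$.
- **(H) High-pass noise:** every cross section is bounded and continuous, and $\hat\eta$ vanishes on $0<|\omega|<1/h$.
- **(B) Bandlimited noise:** every cross section is continuous and integrable, and $\hat\eta$ vanishes on $|\omega|<1/h$.

Models (P) and (B) are those of [17], without the size bounds imposed there. Model (H) includes continuous periodic noise of unknown period at most $h$, and finite sums of such noises. We say that $\epsilon$ has *slope bound* $\gamma$ if all its cross sections are $\gamma$-Lipschitz. Under a slope bound, the cross sections in (B) are bounded.

**Lemma 3.1** (Random widths). *The function*
$$\mu(z)=\frac{4\sin^2\pi z}{\pi^2(1-z^2)^2}$$
*is a probability density on $(0,\infty)$ with second moment $1$. Let $Z$ have this density, let $W=2hZ$, and let $U$ be independent and uniform on $[-\frac12,\frac12]$. For bounded continuous $\eta$:*

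1. *if $\hat\eta$ vanishes on $0<|\omega|<1/h$, then $\mathbb E\big[(\eta(W/2)-\eta(-W/2))/W\big]=0$;*
2. *if $\hat\eta$ vanishes on $|\omega|<1/h$, then $\mathbb E\,\eta(WU)=0$.*

*Proof.* We may take $h=1$. The functions $S_j(z)=\frac{\sin\pi(z-j)}{\pi(z-j)}$, $j\in\mathbb Z$, are orthonormal in $L^2(\mathbb R)$, and their Fourier transforms are supported in $[-\frac12,\frac12]$. Direct calculation gives
$$\mu=(S_1-S_{-1})^2,\qquad z^2\mu=(S_1+S_{-1})^2,\qquad k:=\mu/z=(S_1-S_{-1})(S_{-1}+2S_0+S_1).$$
The first two functions are even and have integral $2$ over $\mathbb R$. This proves the claims about $\mu$.

The third identity shows that the odd function $k$ is integrable and that $\hat k(\omega)=0$ for $|\omega|\ge1$. The density $k_0$ of $WU$ satisfies
$$\hat k_0(\omega)=\mathbb E\frac{\sin2\pi\omega Z}{2\pi\omega Z}=\frac{\mathrm i\,\hat k(\omega)}{4\pi\omega},$$
so $\hat k_0$ also vanishes for $|\omega|\ge1$. The two expectations in the lemma equal $\frac12\int\eta k$ and $\int\eta k_0$.

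Let $f\in\{k,k_0\}$, $r>1$, and $f_r(z)=f(z/r)/r$. Choose a Schwartz function $\nu$ such that $\hat\nu$ is compactly supported in $(-1,1)$ and equals $1$ on $[-1/r,1/r]$. Then $\eta*f_r=(\eta*\nu)*f_r$.

In case 1, $\eta*\nu$ is bounded and its Fourier transform is supported at $0$, so it is constant. Since $\int k=0$, we get $\eta*f_r=0$ for $f=k$. In case 2, $\eta*\nu=0$, so $\eta*f_r=0$ for $f=k_0$. Finally, $f_r\to f$ in $L^1$ as $r\downarrow1$. ∎

With independent copies $Z_i$ of $Z$, we choose the widths as follows:
$$\begin{array}{lll}
\text{(P)}& W_i=h,&\sigma^2=dh^2/12;\\[2pt]
\text{(H)}& W_i=2hZ_i,&\sigma^2=dh^2/3;\\[2pt]
\text{(B)}& W_1=2hZ_1,\quad W_i=2h/\sqrt d\ \ (i\ge2),\quad&\sigma^2\le2h^2/3 .
\end{array}\tag{3.1}$$

**Proposition 3.2** (Cancellation of the noise). *Use the widths (3.1). In model (P), $\mathscr D[\epsilon]=0$. In models (H) and (B) with slope bound $\gamma$, we have $\mathbb E\,\mathscr D[\epsilon](x)=0$ and $\|\mathscr D[\epsilon](x)\|^2\le d\gamma^2$ for all $x$.*

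*Proof.* The periodic case and the norm bound follow from (2.2). For any component in (H), and for the first component in (B), condition on $u^{(i)}$ and apply Lemma 3.1(1).

For $i\ge2$ in (B), condition on all variables except $W_1$ and $U_1$. Each of the two values of $\epsilon$ in (2.2) then has the form $\eta(W_1U_1)$ for a cross section along $e_1$. By Lemma 3.1(2), each has mean zero. ∎

Thus, in model (B), smoothing at scale $h$ along a single axis cancels the mean of the noise in all $d$ components. This is why the dimension will disappear from the radius.

## 4. Convergence analysis

The analysis in [17] bounds the distance between the search direction and $\nabla\phi$, which has order $L\sqrt d\,h$, and divides it by $\tau$. We compare the update with an exact gradient step from the random point $x+u$. The errors then accumulate in squares.

**Lemma 4.1.** *For fixed $x$, the vector $X=x-\lambda\mathscr D[\phi](x)$ satisfies*
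$$\mathbb E\|X-x^*\|^2\le q^2\big(\|x-x^*\|^2+\sigma^2\big).$$

*Proof.* Let $\mathbb E_i$ denote integration over $U_i$ alone. The fundamental theorem of calculus gives $\mathscr D_i[\phi](x)=\mathbb E_i\,\partial_i\phi(x+u)$. Since $\mathbb E_iu_i=0$, it follows that $X_i=\mathbb E_iT_i(x+u)$. Jensen's inequality in each coordinate yields
$$\mathbb E\|X-x^*\|^2\le\mathbb E\|T(x+u)-T(x^*)\|^2\le q^2\,\mathbb E\|x+u-x^*\|^2 .$$
The claim follows because $\mathbb Eu=0$. ∎

We will use the identities
$$\frac{q^2}{1-q^2}=\frac{(\kappa-1)^2}{4\kappa},\quad\frac{\lambda^2}{1-q^2}=\frac1{L\tau},\quad\frac q{1-q}=\frac{\kappa-1}2,\quad\frac\lambda{1-q}=\frac1\tau.\tag{4.1}$$

### 4.1. Periodic noise

**Theorem 4.2** (Convergence under periodic noise). *Let $\phi$ satisfy Assumption 2.1, and let $\epsilon$ be any function satisfying (P). Run (2.3) with $M=1$ and $W_i=h$. Then, for all $t\ge0$,*
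$$\mathbb E\|x_t-x^*\|^2\le q^{2t}\|x_0-x^*\|^2+\frac{(\kappa-1)^2}{48\kappa}\,dh^2 .$$

*Proof.* By Proposition 3.2, $\mathscr D[F]=\mathscr D[\phi]$. Apply Lemma 4.1 conditionally on each iterate, with $\sigma^2=dh^2/12$, and sum the geometric series using (4.1). ∎

The remaining upper bounds in the table are elementary.

**Proposition 4.3.** *Assume (P) with slope bound $\gamma$.*

1. *Gradient descent with step $\lambda$ and ordinary central differences of total width $w$ satisfies*
$$\|x_t-x^*\|\le q^t\|x_0-x^*\|+\frac{(\kappa-1)\sqrt d\,w}8+\frac{\sqrt d\,\gamma}\tau\mathbf 1_{\{w\ne h\}}.$$
2. *Every global minimizer $\hat x$ of $F$ satisfies $\|\hat x-x^*\|^2\le d\gamma h/\tau$.*

*Proof.* Without noise, the $i$-th updated coordinate is the average of $T_i(x+ye_i)$ over $|y|\le w/2$. This is within $qw/4$ of $T_i(x)$. The noise adds at most $\lambda\gamma$ per coordinate, and nothing if $w=h$. Iterating and using (4.1) proves the first claim.

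Modulo the period, any two points differ by at most $h/2$ in each coordinate. Hence
$$\tfrac\tau2\|\hat x-x^*\|^2\le\phi(\hat x)-\phi(x^*)\le\epsilon(x^*)-\epsilon(\hat x)\le d\gamma h/2.\qquad∎$$

### 4.2. High-pass and bandlimited noise

**Theorem 4.4** (Convergence with a bound on the wavelength). *Let $\phi$ satisfy Assumption 2.1, and let $\epsilon$ satisfy (H) or (B) with slope bound $\gamma$. Run (2.3) with $M\ge2$ and the widths (3.1). Then*
$$\mathbb E\|x_t-x^*\|^2\le q^{2t}\|x_0-x^*\|^2+\frac{2d\gamma^2}{ML\tau}+\frac{(\kappa-1)^2h^2}{\kappa}\cdot\begin{cases}d/12&\text{in model (H)},\\ 1/6&\text{in model (B)}.\end{cases}$$

*Proof.* Condition on $x_t=x$, and write $\operatorname{Var}Y=\mathbb E\|Y-\mathbb EY\|^2$. The next iterate is the mean of $M$ independent copies of $X-\lambda\mathscr D[\epsilon](x)$. By Proposition 3.2,
$$\mathbb E\|x_{t+1}-x^*\|^2\le\|\mathbb EX-x^*\|^2+\frac{2\operatorname{Var}X+2\lambda^2d\gamma^2}M\le\mathbb E\|X-x^*\|^2+\frac{2\lambda^2d\gamma^2}M .$$
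Apply Lemma 4.1, iterate, and use (3.1) and (4.1). ∎

The radius is therefore $O(\sqrt{\kappa d}\,h)$ in model (H) once $M\ge\gamma^2/(Lh)^2$. It is $O(\sqrt\kappa\,h)$ in model (B) once $M\ge d\gamma^2/(Lh)^2$.

## 5. Lower bounds

An *instance* is a pair $(\phi,\epsilon)$ such that:

- $\phi$ satisfies Assumption 2.1 and $\|x^*\|\le\kappa\sqrt d\,h$;
- $\epsilon\in C^1$ satisfies (P) with slope bound $\gamma$.

Every instance meets the hypotheses of [17, Theorem 4.4]. The bound on $\|x^*\|$ ensures that the lower bounds are not caused by a distant starting point.

An algorithm knows $d,\tau,L,h,\gamma$ and outputs a point $\hat x$. An *$N$-query algorithm* adaptively chooses at most $N$ points, and may receive both $F$ and $\nabla F$ at each. An *unrestricted algorithm* is given the whole function $F$ and may be randomized.

Replacing $F(x)$ by $F(hx)/h^2$ preserves $\tau$ and $L$, and divides both $\gamma$ and distances by $h$. We therefore take $h=1$ in all proofs. We write $|y|_{\mathbb T}$ for the distance from a number or vector $y$ to the integer lattice, and
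$$\kappa_1=1+\min\{\kappa-1,\ 8\gamma/(\tau h)\}.$$
Lowering $L$ to $\tau\kappa_1$ only shrinks the class of instances, and it ensures $\Lambda h/8\le\gamma$.

### 5.1. Unrestricted algorithms

**Lemma 5.1.** *Let $P$ be 1-smooth and invariant under translations along a unit vector $z$, with $g=\|\nabla P(0)\|>0$. There is a quadratic $F$ such that both functions $\phi_\pm=F\mp\frac\Lambda4P$ satisfy Assumption 2.1, and their minimizers obey*
$$\|x_\pm\|\le\frac{\kappa g}4,\qquad\|x_+-x_-\|^2\ge\frac{(\kappa-1)^2g^2}{72\kappa}.$$

*Proof.* Put $n=\nabla P(0)/g$, which is orthogonal to $z$. Let $\Pi=I-zz^\top$, $b=(8\kappa)^{-1/2}$, and $F(x)=\frac12x^\top Ax$, where
$$A=\tau I+\Lambda\big(\tfrac12\Pi+4b^2zz^\top-b(zn^\top+nz^\top)\big).$$
Both functions $\frac12\|\Pi x\|^2\pm P$ are convex. For Assumption 2.1 it thus suffices that $A-\frac\Lambda4\Pi-\tau I$ and $LI-A-\frac\Lambda4\Pi$ be positive semidefinite. On the span of $z$ and $n$, these matrices are
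$$\Lambda\begin{pmatrix}4b^2&-b\\-b&1/4\end{pmatrix}\quad\text{and}\quad\Lambda\begin{pmatrix}1-4b^2&b\\b&1/4\end{pmatrix},$$
which are positive semidefinite since $b^2\le1/8$. On the orthogonal complement, both equal $\frac\Lambda4I$.

We have $\nabla\phi_\pm(0)=\mp\frac\Lambda4gn$, so strong convexity gives the bound on $\|x_\pm\|$. Recall the inequality $\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle\ge\|\nabla\phi(x)-\nabla\phi(y)\|^2/L$ from [11, Theorem 2.1.5]. Applied to $x_\pm$ and $0$, it gives $\pm\langle n,x_\pm\rangle\ge\Lambda g/(4L)$.

The $z$-component of $\nabla\phi_\pm(x_\pm)=0$ reads
$$(\tau+4\Lambda b^2)\langle z,x_\pm\rangle=\Lambda b\langle n,x_\pm\rangle,$$
and $4\Lambda b^2\le\tau/2$. Hence
$$\|x_+-x_-\|^2\ge\Big(1+\frac{(\kappa-1)^2}{18\kappa}\Big)\langle n,x_+-x_-\rangle^2\ge\frac\kappa{18}\cdot\frac{(\kappa-1)^2g^2}{4\kappa^2}.\qquad∎$$

**Theorem 5.2** (The wavelength limit). *Let $d\ge2$. For every unrestricted algorithm there is an instance with*
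$$\mathbb E\|\hat x-x^*\|^2\ge\frac{(\kappa_1-1)^2}{4608\,\kappa_1}(d-1)h^2 .$$
*If (P) is replaced by (B) and $\gamma\ge\Lambda h$, the same statement holds with right side $c(\kappa-1)^2h^2/\kappa$, for an absolute constant $c>0$.*

*Proof.* The pairs $(\phi_\pm,\pm\frac\Lambda4P)$ from Lemma 5.1 produce the same $F$. On one of them, the mean squared error is at least $\frac14\|x_+-x_-\|^2$. It remains to choose $P$.

For (P), lower $L$ to $\tau\kappa_1$. Let $f$ be a primitive of $\frac14-|y|_{\mathbb T}$. This integrand has mean zero, so $f$ is periodic. Take $P(x)=\sum_{i\ge2}f(x_i)$ and $z=e_1$. Then $g^2=(d-1)/16$, and the noise has slope bound $\Lambda/16\le\gamma$.

For (B), let $w(y)=\cos(4\pi y)S_0(y)^2$. This function is integrable, its spectrum lies in $1\le|\omega|\le3$, and $|w|\le1=w(0)$. Put $\Gamma=\sup|w''|\ge1$. Since $1\pm w\ge0$, we have
$$(w')^2\le2\Gamma(1-|w|)\le2\Gamma(1-w^2).$$

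Consider $\Phi(y)=\prod_{j<d}w(y_j)$, and write $w_j=w(y_j)$. The diagonal entries of $\nabla^2\Phi$ are at most $\Gamma$ in absolute value. The squares of the other entries sum to at most
$$4\Gamma^2\sum_{i\ne j}(1-w_i^2)(1-w_j^2)\prod_{l\ne i,j}w_l^2\le8\Gamma^2 .$$
Indeed, the sum is twice the probability of exactly two failures in independent trials with success probabilities $w_l^2$. Thus $\|\nabla^2\Phi\|\le4\Gamma$, and
$$P(x)=\Phi\big(x_1+x_2+\tfrac18,x_3,\dots,x_d\big)/(8\Gamma)$$
is 1-smooth. It is invariant along $e_1-e_2$ and has slope bound $1$. Its cross sections are multiples of translates of $w$, so it satisfies (B). Finally, $g=\sqrt2\,|w'(1/8)|/(8\Gamma)$ is an absolute constant in $(0,1)$. ∎

The function $m\mapsto m^2/(1+m)$ is increasing and comparable to $\min\{m,m^2\}$. Together with Theorem 4.2 and Proposition 4.3, this proves the third row of the table. The second statement shows that Theorem 4.4 has the optimal order in model (B).

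### 5.2. Concealing the minimizer

We use the following theorem of Wells [19]; see also [1, Section 3]. Let $E\subset\mathbb R^d$, $f:E\to\mathbb R$ and $p:E\to\mathbb R^d$. There is a 1-smooth $G$ on $\mathbb R^d$ with $G=f$ and $\nabla G=p$ on $E$ if and only if, for all $x,y\in E$,
$$\big|f(y)-f(x)-\tfrac12\langle p(x)+p(y),y-x\rangle\big|\le\tfrac14\|y-x\|^2-\tfrac14\|p(y)-p(x)\|^2.\tag{5.1}$$

Fix $\theta\in(0,1)$, $\rho>0$, a unit vector $v$, and a 1-smooth $\mathbb Z^d$-periodic function $P$. At a point $x$, write
$$p=\nabla P(x),\qquad J=4P(x)-2\langle p,x\rangle,\qquad K=(1-\theta)\|x\|^2-\|p\|^2-(1+\theta)\rho^2 .$$
Call $x$ *blind* if
$$|\langle v,x\rangle|\le\frac{\theta\|x\|}{\sqrt\kappa},\qquad K-J+\frac{2\rho}{\sqrt\kappa}\langle v,p\rangle\ge0,\qquad K+J+2\rho\sqrt\kappa\langle v,p\rangle\ge0.\tag{5.2}$$

**Lemma 5.3.** *Let $R=(\kappa-1)\rho/(2\sqrt\kappa)$. There is a function $\phi$ satisfying Assumption 2.1, with minimizer $x^*=Rv$, such that $F=\phi+\frac\Lambda2P$ has the same value and gradient as $Q$ at every blind point. Every blind point satisfies $\|x-x^*\|^2\ge(1-\theta)R^2$. The noise $\frac\Lambda2P$ has slope bound $\Lambda/8$.*

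*Proof.* The point $y=Rv$ is not blind. Prescribe the value $R^2/(2q)$ and the gradient $y/q$ at $y$. At blind points, prescribe the value and gradient of $P$.

Pairs of blind points satisfy (5.1) because $P$ is 1-smooth. For a blind $x$ and the point $y$, note that
$$R(q^{-1}-1)=\rho/\sqrt\kappa,\qquad R(q^{-1}+1)=\rho\sqrt\kappa .$$
After multiplication by $4$, inequality (5.1) becomes
$$\big|-J-2\langle p,y\rangle+2q^{-1}\langle x,y\rangle\big|\le\|x\|^2-\|p\|^2-\rho^2-2\langle x,y\rangle+2q^{-1}\langle p,y\rangle .$$
This is equivalent to the two inequalities
$$K+\theta(\|x\|^2+\rho^2)-J+\frac{2\rho}{\sqrt\kappa}\langle v,p+x\rangle\ge0,$$
$$K+\theta(\|x\|^2+\rho^2)+J+2\rho\sqrt\kappa\langle v,p-x\rangle\ge0 .$$
Both follow from (5.2), since $2\rho\sqrt\kappa|\langle v,x\rangle|\le2\theta\rho\|x\|\le\theta(\|x\|^2+\rho^2)$.

Let $G$ be the extension given by Wells' theorem, and define $\phi$ by (2.1). Then $\nabla\phi(y)=0$, and $F-Q=\frac\Lambda2(P-G)$ vanishes to first order at blind points. At such a point,
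$$\|x-Rv\|^2\ge\|x\|^2-2\theta R\|x\|+R^2\ge(1-\theta^2)R^2\ge(1-\theta)R^2 .$$
Finally, $\partial_iP$ is 1-Lipschitz and has mean zero over a period along $e_i$. Hence $|\partial_iP|\le\int_{-1/2}^{1/2}|t|\,dt=1/4$. ∎

We apply the lemma as follows. Run the algorithm on $Q$, and call its queries and its output the *test points*. There are at most $N+1$ of them. If all are blind, the run on $F$ with the same random seed is identical, and its squared error is at least $(1-\theta)R^2$.

We take $v=s/\sqrt d$, where $s$ is uniform on $\{\pm1\}^d$ and independent of the test points. Hoeffding's inequality bounds each tail at distance $t$ from the mean by $\exp(-2t^2/\sum c_i^2)$, for a sum of independent variables with ranges of lengths $c_i$. In particular, for fixed $y$,
$$\mathbb P\big(|\langle v,y\rangle|>t\|y\|\big)\le2e^{-dt^2/2}.\tag{5.3}$$

The next lemma supplies periodic 1-smooth functions.

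**Lemma 5.4** (Sup-convolution; cf. [8]). *Let $D$ be $\mathbb Z^d$-periodic, with $D(y)-\|y\|^2$ concave. Then*
$$\mathcal RD(x)=\tfrac14\max_y\big(D(y)-2\|x-y\|^2\big)$$
*is periodic and 1-smooth. Its gradient at $x$ is $y-x$ for every maximizer $y$.*

*Proof.* The function $D$ is continuous and bounded, so the maximum exists, and periodicity is clear. The function $\mathcal RD+\frac12\|x\|^2$ is a maximum of affine functions, hence convex. Also,
$$\mathcal RD(x)-\tfrac12\|x\|^2=\tfrac14\max_y\big(D(y)-\|y\|^2-\|y-2x\|^2\big)$$
is a partial maximum of a jointly concave function, hence concave. For a maximizer $y$, the quadratic $\frac14(D(y)-2\|\cdot-y\|^2)$ touches $\mathcal RD$ from below at $x$. This identifies the gradient. ∎

The lemma applies to any finite minimum of constants and translates of $|y|_{\mathbb T}^2$.

### 5.3. Randomized and deterministic algorithms

**Theorem 5.5** (Limits with subexponentially many queries). *There is an absolute constant $c>0$ with the following property. Suppose $N+2\le e^{d/(16\kappa)}$.*

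1. *For every randomized $N$-query algorithm there is an instance with*
$$\mathbb E\|\hat x-x^*\|^2\ge c\,d\min\{(\kappa-1)^2h^2/\kappa,\ \gamma^2/\tau^2\}.$$
2. *For every deterministic $N$-query algorithm there is an instance with*
$$\|\hat x-x^*\|^2\ge c\,d\min\{(\kappa-1)^2h^2,\ \gamma^2/\tau^2\}.$$

*Proof.* The hypothesis implies $d\ge2$. If $\kappa_1<300$, both claims follow from Theorem 5.2. We therefore assume $\kappa\ge\kappa_1\ge300$.

Take $\theta=\frac12$ and $P=P_0-\rho^2$, with $P_0$ to be chosen. A point $x$ is blind if
$$|\langle v,x\rangle|\le\|x\|/(2\sqrt\kappa),\tag{5.4}$$
$$|4P_0(x)-2\langle p,x\rangle|+\|p\|^2\le\tfrac14\|x\|^2+\tfrac52\rho^2,\tag{5.5}$$
$$2\rho\sqrt\kappa\langle v,p\rangle\ge8\rho^2-\tfrac14\|x\|^2.\tag{5.6}$$
Indeed, (5.5) gives $K-J\ge\frac14\|x\|^2$ and $K+J\ge\frac14\|x\|^2-8\rho^2$. Then (5.6) gives the last two conditions in (5.2). By (5.3), a fixed point violates (5.4) with probability at most $2e^{-d/(8\kappa)}\le2(N+2)^{-2}$.

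*Randomized algorithms.* Set
$$\beta=\min\Big\{\frac1{\sqrt\kappa},\frac{4\pi\gamma}\Lambda\Big\},\quad P_0(x)=\frac\beta{4\pi^2}\sum_is_i\sin2\pi x_i,\quad g=\frac{\beta\sqrt d}{2\pi},\quad\rho=\frac{\sqrt\kappa\,g}4 .$$
Then $P_0$ is 1-smooth, and the noise has slope bound $\Lambda\beta/(4\pi)\le\gamma$.

We have $\|p\|\le g$ and $|P_0(x)|\le g\|x\|$. The left side of (5.5) is thus at most $6g\|x\|+g^2\le\frac14\|x\|^2+37g^2$. Since $\kappa\ge300$, (5.5) holds everywhere. Moreover,
$$2\rho\sqrt\kappa\langle v,p\rangle=\frac{8\rho^2}d\sum_i\cos2\pi x_i\ge8\rho^2-\frac{16\pi^2\rho^2}d\|x\|^2=8\rho^2-\frac{\kappa\beta^2}4\|x\|^2,$$
so (5.6) holds everywhere as well.

All test points are therefore blind with probability at least $1-2(N+1)(N+2)^{-2}\ge\frac12$. By averaging, the same holds for some fixed $s$. For that instance, the mean squared error is at least $R^2/4$, where $R=(\kappa-1)\beta\sqrt d/(16\pi)$. This proves the first claim.

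*Deterministic algorithms.* Lower $L$ to $\tau\kappa_1$ and write $\kappa$ for $\kappa_1$. The hypothesis on $N$ is preserved, and now $\Lambda/8\le\gamma$. The test points $x^0,\dots,x^N$ are fixed, so the noise may depend on them. Put
$$a=\frac s8,\qquad r=\|a\|=\frac{\sqrt d}8,\qquad D(y)=\min_k|y-x^k+a|_{\mathbb T}^2 .$$

For every real $t$ we have $|t+\frac14|_{\mathbb T}+|t-\frac14|_{\mathbb T}\ge\frac12$. Hence $|x^j-x^k+2a|_{\mathbb T}^2$ is a sum of $d$ independent terms in $[0,\frac14]$, each of mean at least $1/16$. Its mean is at least $4r^2$. By Hoeffding's inequality, it falls below $\frac{15}4r^2$ with probability at most $e^{-d/2048}\le(N+2)^{-2}$.

Since $(N+1)^2+2(N+1)<(N+2)^2$, we can fix $s$ so that every test point satisfies (5.4) and
$$D(x^j+a)\ge\tfrac{15}4r^2 .$$

Take $P_0=\mathcal RD-r^2/2$ and $\rho=\sqrt\kappa\,r/8$. For every $y$,
$$D(y)-2\|y-x^j\|^2\le\|y-x^j+a\|^2-2\|y-x^j\|^2=2r^2-\|y-x^j-a\|^2 .$$
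At $y=x^j+a$, the left side is at least $\frac74r^2$. By Lemma 5.4, at each test point we therefore have
$$|4P_0(x^j)|\le r^2/4,\qquad\|p-a\|\le r/2 .$$
As $a=rv$, this gives $\langle v,p\rangle\ge r/2$, which implies (5.6). The left side of (5.5) is at most
$$\tfrac52r^2+3r\|x^j\|\le\tfrac14\|x^j\|^2+\tfrac{23}2r^2\le\tfrac14\|x^j\|^2+\tfrac52\rho^2,$$
where the last step uses $\kappa\ge300$. Thus all test points are blind. The squared error is at least $R^2/2$, with $R=(\kappa_1-1)\sqrt d/128$. ∎

**Remark 5.6** (Consequence for DGS). Consider DGS with any fixed smoothing radius and $n$ Gauss–Hermite nodes per direction. Started at the origin on $Q$, it never moves, by symmetry, and it queries at most $nd$ distinct points. Suppose $\kappa\ge300$, $\gamma\ge\Lambda h/8$ and $nd+2\le e^{d/(16\kappa)}$. The proof gives an instance on which DGS stays forever at distance $(\kappa-1)\sqrt d\,h/128$ from $x^*$.

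### 5.4. The sharp constant

**Theorem 5.7** (Asymptotic optimality of $\delta_*$). *For every $\zeta\in(0,1)$ there is a constant $C_\zeta$ with the following property. Suppose*
$$\kappa\ge C_\zeta,\qquad d\ge C_\zeta\,\kappa\log(N+2),\qquad\gamma\ge\Lambda h/8 .$$
*Then for every randomized $N$-query algorithm there is an instance with $\|x^*\|^2\le\delta_*$ and*
$$\mathbb E\|\hat x-x^*\|^2\ge(1-\zeta)\,\delta_* .$$

*Proof.* Set
$$\theta=\frac\zeta8,\qquad m=1-2\theta,\qquad\ell^2=\frac{(1-\theta)d}{12},\qquad\rho^2=\frac{1-3\theta}{1+\theta}\,\ell^2,$$
and let $\Omega=\{x:|x|_{\mathbb T}<\ell\}$. Note that $\ell/2\le\rho\le\ell\le\sqrt d/2$. In this proof, $C$ and $c$ are positive constants depending only on $\theta$. The noise will be a periodic well on $\Omega$ plus a small tilt along $v$.

*Step 1: the well.* Let $D(y)=\min\{|y|_{\mathbb T}^2,\ell^2\}$ and $G_0=\mathcal RD-\ell^2/4$. If $x=0$ or $x\notin\Omega$, then $y=x$ is a maximizer in Lemma 5.4. Hence $G_0(0)=-\ell^2/4$, $\nabla G_0(0)=0$, and both $G_0$ and $\nabla G_0$ vanish outside $\Omega$. For any $x$, a maximizer satisfies $2\|y-x\|^2\le\ell^2$, so $\|\nabla G_0\|\le\ell$.

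Let $p_0,J_0,K_0$ be the quantities $p,J,K$ for the function $mG_0$. Apply (5.1) to $G_0$ at the points $0$ and $x$, and multiply by $4m$. Since $m\le1$, we get
$$|J_0+m\ell^2|\le m\|x\|^2-\|p_0\|^2 .$$
Also, $K_0=(1-\theta)\|x\|^2-\|p_0\|^2-(1-3\theta)\ell^2$. It follows that
$$K_0-J_0\ge\theta(\|x\|^2+\ell^2),\qquad K_0+J_0\ge\theta(\|x\|^2+\ell^2)-2\ell^2\mathbf 1_\Omega(x).\tag{5.7}$$
Outside $\Omega$, the second inequality follows from the first because $J_0=0$ there.

*Step 2: the tilt.* The continuous periodic function $\frac1{12}-|t|_{\mathbb T}^2$ has mean zero. There is therefore a 1-periodic trigonometric polynomial $\psi$, depending only on $\theta$, with
$$\big|\psi'(t)-\tfrac1{12}+|t|_{\mathbb T}^2\big|\le\theta/24\quad\text{for all }t.$$
Let $\chi(y)=(24/\theta)^4\max\{y,0\}^3$, and define
$$Y(x)=\frac1d\sum_i\psi'(x_i),\qquad V(x)=\sum_is_i\psi(x_i),\qquad H=\chi(Y)\,V .$$
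On $\Omega$ we have $Y\ge\theta/24$. Thus $Y\chi(Y)\ge\mathbf 1_\Omega$ everywhere.

The value, gradient and Hessian of $Y$ have norms at most $C$, $C/\sqrt d$ and $C/d$, where Hessians are measured in operator norm. Those of $V$ have norms at most $Cd$, $C\sqrt d$ and $C$. The product rule gives
$$|H|\le Cd,\qquad\|\nabla H\|\le C\sqrt d,\qquad\|\nabla^2H\|\le C.\tag{5.8}$$
Since $\langle v,\nabla V\rangle=\sqrt d\,Y$, we also have
$$\langle v,\nabla H\rangle\ge\sqrt d\,\mathbf 1_\Omega-C_1|V|/\sqrt d\tag{5.9}$$
for a constant $C_1$ depending only on $\theta$.

*Step 3: blind points.* Take $P=mG_0+H/\sqrt\kappa$. By (5.8), if $C_\zeta$ is large enough, then $P$ is 1-smooth and
$$|K-K_0|+|J-J_0|\le\frac C{\sqrt\kappa}(\|x\|^2+d)\le\frac\theta2(\|x\|^2+\ell^2).$$
Together with (5.7), this gives
$$K-J\ge\tfrac\theta2\ell^2,\qquad K+J\ge\tfrac\theta2\ell^2-2\ell^2\mathbf 1_\Omega.\tag{5.10}$$

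Suppose that $x$ satisfies
$$|\langle v,x\rangle|\le\frac{\theta\|x\|}{\sqrt\kappa},\qquad\sqrt\kappa\,|\langle v,p_0\rangle|\le\frac{\theta\ell}8,\qquad\frac{C_1|V(x)|}{\sqrt d}\le\frac{\theta\ell}8.\tag{5.11}$$
Then (5.9) yields
$$2\rho\sqrt\kappa\langle v,p\rangle\ge2\rho\sqrt d\,\mathbf 1_\Omega-\tfrac\theta2\rho\ell\ge2\ell^2\mathbf 1_\Omega-\tfrac\theta2\ell^2 .$$
Combining this with (5.10) shows that $x$ is blind.

*Step 4: the choice of signs.* Fix $x$. The vectors $x$, $p_0$ and $(\psi(x_i))_i$ do not depend on $s$. The last two have norm at most $C\ell$, and $V(x)/\sqrt d=\langle v,(\psi(x_i))_i\rangle$. By (5.3), condition (5.11) fails with probability at most $6e^{-cd/\kappa}$.

For large $C_\zeta$ we have $6(N+1)e^{-cd/\kappa}\le\theta$. Hence, for some fixed $s$, all test points are blind with probability at least $1-\theta$. The instance from Lemma 5.3 has
$$\|x^*\|^2=R^2=\frac{(\kappa-1)^2\rho^2}{4\kappa}=\frac{(1-\theta)(1-3\theta)}{1+\theta}\,\delta_*,$$
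which lies between $(1-5\theta)\delta_*$ and $\delta_*$. Its mean squared error is at least $(1-\theta)^2R^2\ge(1-7\theta)\delta_*\ge(1-\zeta)\delta_*$. ∎

Since $q^2\le e^{-4/\kappa}$, Theorem 4.2 gives mean squared error at most $(1+\zeta)\delta_*$ on every instance after $O(d\kappa\log(\kappa/\zeta))$ evaluations, starting from the origin. For fixed $\kappa\ge C_\zeta$ and large $d$, Theorem 5.7 applies to this budget. It shows that even $e^{d/(C_\zeta\kappa)}-2$ evaluations of $F$ and $\nabla F$ cannot guarantee an error below $(1-\zeta)\delta_*$.

## 6. Conclusion

The wavelength limit has order $\sqrt{\kappa d}\,h$ for large periodic noise and $\sqrt\kappa\,h$ for bandlimited noise. Dithered differences attain both orders at the linear rate of noiseless gradient descent. For periodic noise they also attain the asymptotically optimal constant, and in high dimension randomization is necessary to reach the optimal order efficiently.

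Three questions remain open. We have not determined the best constant for fixed $\kappa$ or for unrestricted algorithms. We do not know how much of the factor two lost in model (H) is necessary. Finally, our optimality statements concern accuracy, and it may be possible to reach the same radius with fewer evaluations.
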